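# Randomization Saves a Factor of the Dimension in High-Accuracy Derivative-Free Convex Optimization with Weak Sharp Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equilibrium problems on a convex body in $\mathbb R^n$ whose bifunction satisfies the triangle inequality and Takahashi's condition, and is convex and Lipschitz in its second argument. They include Lipschitz convex minimization with weak sharp minima. We count the exact function values needed to come within distance $\varepsilon$ of a solution. Fix the body, the sharpness constant and a larger Lipschitz constant, let $\varepsilon\to0$, and take $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as the unit. Then the deterministic complexity lies asymptotically between $n(n+2)/8$ and $(n+1)^2/2$, while the randomized complexity lies between $n$ and $2(n+1)$. Thus function values alone give worst-case superlinear convergence, and randomization reduces their number by a factor of order $n$.

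*2020 Mathematics Subject Classification.* 90C56, 90C60, 90C25, 49J40.

*Key words and phrases.* Weak sharp solutions, equilibrium problems, Takahashi's condition, derivative-free optimization, oracle complexity.

## 1. Introduction

Sharp minima, due to Polyak [15], and weak sharp minima, due to Ferris (see [6]), owe much of their interest to the behaviour of algorithms near them. Ferris [9] proved that weak sharpness makes the proximal point method terminate. Marcotte and Zhu [12] developed the corresponding theory for variational inequalities; see also [2]. Al-Homidan, Alshahrani and Ansari [1] introduced weak sharp solutions for equilibrium problems and obtained them from the triangle inequality and Takahashi's condition. Their hypotheses involve only distances and values of the bifunction. This suggests asking how many values are needed to find such a solution. Finite termination does not answer the question, since one proximal step is itself a nonsmooth problem.

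When subgradients are available, weak sharpness gives linear convergence [15]; for dimension-independent lower bounds, see Wang [20]. Charisopoulos and Davis [7] obtained superlinear convergence using subgradients, the optimal value and a semismoothness condition along the solution set. Gebken and Ulbrich [10] obtained superlinear convergence from higher-order models. Without sharpness, the first-order complexity of convex minimization at high accuracy has order $n\log(1/\varepsilon)$ for deterministic and randomized methods alike [5, 13]. With values alone, Protasov [16] gave a deterministic method using $O(n^2\log(n+1)\log(1/\varepsilon))$ evaluations. For recent lower bounds in that model, see [8] and its references. Randomization is known to help for finite sums [21]. We know of no earlier gap growing with the dimension for a single convex function accessed through exact values.

The purpose of this paper is to determine the complexity, up to absolute constant factors, under the hypotheses of [1] together with convexity and Lipschitz continuity in the second argument. For fixed dimension and problem constants, as $\varepsilon\to0$, it has order

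$$n^2\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\ \text{ for deterministic methods},\qquad n\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\ \text{ for randomized methods}.$$

The same holds for Lipschitz convex minimization with weak sharp minima. We do not assume smoothness, uniqueness of the solution or knowledge of the optimal value. We count evaluations only, and how small $\varepsilon$ must be depends on the dimension and the problem constants.

The upper bounds rest on the fact that the rescalings of a convex function about a minimizer vary monotonically, and so change little across most scales. This trade-off between slope and error is familiar from Radzik's analysis of Newton's method [17]. Our randomized method measures slopes in a few random directions and reuses them over many steps, in the manner of Shamanskii [19]. Against a deterministic method, a resisting oracle in the sense of [13] can alter the function in just the directions being used. Two lemmas make this possible. One limits what an exact real value can reveal. The other shows that a convex body has few large caps, by a polarity argument in the spirit of [3].

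## 2. Formulations and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(c,r)$ for a closed ball, $B=B(0,1)$, and $e_1,\dots,e_n$ for the standard basis. The support function of a compact convex set $P$ is $\sigma_P(v)=\max_{p\in P}\langle p,v\rangle$. The letter $C$ denotes positive constants that may change from line to line. They never depend on $\varepsilon$ or on the unknown function.

Let $K\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior, and let $0<\alpha<L$. The equilibrium problem for $F:K\times K\to\mathbb R$ asks for $\bar x\in K$ with

$$F(\bar x,y)\ge0\quad\text{for all }y\in K. \tag{2.1}$$

Let $S$ be its solution set. We denote by $\mathcal E$ the class of bifunctions such that:

(i) $F(x,x)=0$ for all $x\in K$;

(ii) $F(x,y)\le F(x,z)+F(z,y)$ for all $x,y,z\in K$;

(iii) $F(x,\cdot)$ is convex and $L$-Lipschitz for all $x\in K$;

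(iv) (Takahashi's condition) for each $x\in K\setminus S$ there is $y\in K\setminus\{x\}$ with $F(x,y)+\alpha|x-y|\le0$.

The following known result, applied here with the metric $\alpha|x-y|$, says that these problems have weak sharp solutions.

**Theorem 2.1** ([4], [1, Theorem 3.1]). *If $F\in\mathcal E$, then $S\neq\emptyset$ and $\alpha\, d(x,S)\le\sup_{y\in K}[-F(x,y)]$ for all $x\in K$.*

Let $\mathcal M$ be the class of convex $L$-Lipschitz functions $f:K\to\mathbb R$ satisfying

$$f(x)-\min_K f\ge\alpha\,d(x,S)\quad (x\in K),\qquad S=\operatorname{argmin}_K f.$$

For $f\in\mathcal M$, the bifunction $f(y)-f(x)$ belongs to $\mathcal E$ and has the same solution set: in (iv), take the minimizer nearest to $x$.

**Definition 2.2.** A *method* knows $K,L,\alpha,\varepsilon$ and makes adaptive queries at points of $K$. A query returns the exact value $F(x,y)$ for the class $\mathcal E$, and $f(y)$ for the class $\mathcal M$. Other computations are free.

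For either class, $N_{\rm det}(\varepsilon)$ is the least $N$ such that some deterministic method makes at most $N$ queries and returns $x$ with $d(x,S)\le\varepsilon$ on every instance. The number $N_{\rm ran}(\varepsilon)$ is defined in the same way for measurable randomized methods that succeed with probability at least $2/3$ on every instance.

The first two lemmas are needed for the deterministic lower bound.

**Lemma 2.3.** *Let $\Omega$ be a nonempty compact convex set in a finite-dimensional space of functions, with $\|f-g\|_\infty\le d$ for all $f,g\in\Omega$. Let $\mathcal L$ be a linear functional and $J$ a positive integer. There is a set $Y$ of at most $J+1$ numbers such that every $f\in\Omega$ is within uniform distance $d/J$ of some $f'\in\Omega$ with $\mathcal Lf'\in Y$.*

*Proof.* Divide the interval $\mathcal L(\Omega)$ into $J$ equal parts, and let $Y$ consist of their endpoints. The set $(1-1/J)f+(1/J)\Omega$ lies in $\Omega$ and within distance $d/J$ of $f$. Its image under $\mathcal L$ is a closed subinterval of $\mathcal L(\Omega)$ as long as one part, so it meets $Y$. □

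**Lemma 2.4.** *Let $P\subset B$ be nonempty, compact and convex, and let $\eta,V>0$. Put*

$$E(v)=\{p\in P:\langle p,v\rangle\ge\sigma_P(v)-\eta\}.$$

*Let $W\subset\mathbb R^n$ be a finite set with mutual distances at least $\eta$, such that $\operatorname{vol}E(v)\ge V$ for all $v\in W$. Then $\#W\le C_nV^{-2}$, where $C_n$ depends only on $n$.*

*Proof.* By John's theorem [11], each $E(v)$, $v\in W$, contains an ellipsoid $p_v+D_v$, with $D_v$ centred at $0$ and $\operatorname{vol}D_v\ge n^{-n}V$. Since $D_v\subset B$, its polar $D_v^\circ$ contains $B$. Also $\operatorname{vol}D_v^\circ=(\operatorname{vol}B)^2/\operatorname{vol}D_v$.

Fix $p\in p_v+\frac12D_v$, and suppose that $p\in E(w)$ for some $w\in W$. For $d\in\frac12D_v$ we have $p+d\in P$, and hence

$$\langle d,w\rangle\le\sigma_P(w)-\langle p,w\rangle\le\eta.$$

Thus $w\in2\eta D_v^\circ$. The open balls of radius $\eta/2$ about all such $w$ are disjoint and lie in $3\eta D_v^\circ$, so there are at most $C/V$ of them.

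Consequently, the sets $p_v+\frac12D_v$ cover no point more than $C/V$ times. They lie in $B$, and each has volume at least $(2n)^{-n}V$. Adding their volumes proves the lemma. □

The third lemma supplies the directions used by our methods. Given $a\in(0,1)$, fix a finite $(a/16)$-net $U$ in the unit sphere.

**Lemma 2.5.** *There are $\gamma,C>0$, depending only on $n$ and $a$, with the following property. Let $h:\mathbb R^n\to\mathbb R$ be convex and $1$-Lipschitz, with $h(0)=0$ and $h(v)\ge a|v|/2$ for $|v|\ge1/2$. For $\omega>0$ put*

$$\Delta(u)=\sum_{k=1}^n\big[h(u+2n\omega e_k)+h(u-2n\omega e_k)-2h(u)\big].$$

(a) *If $q\in\partial h(u)$ and $|w|\le2\omega$, then $0\le h(u+w)-h(u)-\langle q,w\rangle\le\Delta(u)$.*

(b) *The mean of $\Delta$ over any ball of radius $a/16$ is at most $C\omega^2$.*

(c) *For each $\nu\in U$ choose $u_\nu\in B(\nu,a/16)$ and $q_\nu\in\partial h(u_\nu)$. Then some $n+1$ of these subgradients, say $q_0,\dots,q_n$, satisfy*

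$$\max_i|\langle q_i,w\rangle-\tau|\ge2\gamma|w|\quad\text{for all }w\in\mathbb R^n,\ \tau\in\mathbb R.$$

*Proof.* (a) The middle expression is a nonnegative convex function of $w$. Its values at the points $\pm2n\omega e_k$ add up to $\Delta(u)$, and the convex hull of these points contains $2\omega B$.

(b) If $g$ is convex and $1$-Lipschitz on $\mathbb R$, then its second differences are nonnegative and

$$\int_{\mathbb R}[g(s+b)+g(s-b)-2g(s)]\,ds=b^2[g'(+\infty)-g'(-\infty)]\le2b^2.$$

Apply this on lines parallel to $e_k$ and use Fubini's theorem.

(c) Given a unit vector $v$, choose $\nu$ with $|u_\nu-v|\le a/8$. Then

$$\langle q_\nu,v\rangle\ge\langle q_\nu,u_\nu\rangle-a/8\ge h(u_\nu)-a/8\ge a/4.$$

So the convex hull of the $q_\nu$ contains $(a/4)B$. By Carathéodory's theorem, some $n+1$ of them span a simplex of volume at least $1/C$. The matrix with rows $q_i-q_0$ has bounded entries and determinant bounded away from zero. Hence $\max_i|\langle q_i-q_0,w\rangle|\ge4\gamma|w|$ for a suitable $\gamma$, which gives (c). □

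## 3. Complexity of Weak Sharp Solutions for Equilibrium Problems

Put $\lambda(\varepsilon)=\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

**Theorem 3.1.** *Fix $n\ge1$, a convex body $K\subset\mathbb R^n$ and $0<\alpha<L$. For each of the classes $\mathcal E$ and $\mathcal M$, as $\varepsilon\to0$,*

$$\frac{n(n+2)}8-o(1)\le\frac{N_{\rm det}(\varepsilon)}{\lambda(\varepsilon)}\le\frac{(n+1)^2}2+o(1), \tag{3.1}$$

$$n-o(1)\le\frac{N_{\rm ran}(\varepsilon)}{\lambda(\varepsilon)}\le2(n+1)+o(1). \tag{3.2}$$

*In particular, $n/16-o(1)\le N_{\rm det}(\varepsilon)/N_{\rm ran}(\varepsilon)\le2n+o(1)$.*

We prove the lower bounds here and the upper bounds in Section 4. For the lower bounds, translation and scaling allow us to assume that $B\subset K$ and $\alpha<L=1$. This changes $\varepsilon$ only by a constant factor. We construct functions $f$ on $\mathbb R^n$ whose restrictions belong to $\mathcal M$. We let each query ask for either $f(y)$ or $f(y)-f(x)$, so that both classes are covered. A method that stops early is padded with extra queries.

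*Proof of the lower bound in (3.1).* Fix a deterministic method. Put

$$\ell=\log(1/\varepsilon),\quad m=\lceil n/2\rceil,\quad b=\frac{n+1-m}2,\quad J=\lceil A_2\ell^{1/b}\rceil,\quad V=A_1J^{-b}.$$

The constant $A_1$ is chosen below, depending only on $n$. We then take $A_2$ so large that

$$2m\ell V<\operatorname{vol}\{p\in B:\langle p,e_1\rangle>\alpha\}. \tag{3.3}$$

Let $\varepsilon$ be small enough that $J\ge2m+3$, and put $r_k=J^{-k}/2$.

We answer the queries in at most $\ell$ stages of $m$ queries each. After $k$ stages we shall have a convex $1$-Lipschitz function $f_k$ consistent with all answers, a point $x_k$, a number $t_k$ and a compact convex set $P_k\subset B$, such that

$$f_k(x_k)\le t_k-r_k, \tag{3.4}$$

$$t_k+\sigma_{P_k}(q-x_k)+2r_k\le f_k(q)\quad\text{for every point $q$ queried so far}, \tag{3.5}$$

$$\operatorname{vol}(B\setminus P_k)\le2mkV. \tag{3.6}$$

By separation, (3.3) and (3.6) imply $\alpha B\subset P_k$. We start with $f_0\equiv-1$, $x_0=0$, $t_0=0$ and $P_0=B$.

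*The candidates.* Suppose that $k$ stages are complete. Write $r=r_k$ and $\eta=(4m+3)r/J$. Let $W_0$ be a maximal $\eta$-separated subset of $B(x_k,r)$, so that $\#W_0\ge(J/(4m+3))^n$. For $w\in W_0$ define

$$g_w(x)=\max\{f_k(x),\ t_k+\sigma_{P_k}(x-w)\},$$

and let $\Omega_0$ be the convex hull of these functions. Its members are convex and $1$-Lipschitz, and any two differ by at most $2r$ on $\mathbb R^n$. By (3.5), they all agree with $f_k$ at the earlier query points. By (3.4), $g_w(w)=t_k$.

*The answers.* After $i$ answers in this stage, let $\Omega_i$ be the compact convex set of members of $\Omega_0$ consistent with them. We maintain a set $W_i\subset W_0$ with $\#W_i\ge(4J)^{-i}\#W_0$ such that, for each $w\in W_i$:

- some member of $\Omega_i$ is within uniform distance $2ir/J$ of $g_w$;
- for each point $q$ in these $i$ queries, the cap $E(q-w)$ of $P_k$, defined as in Lemma 2.4, has volume less than $V$.

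Consider query $i+1\le m$. It involves at most two points. By Lemma 2.4, at most $2C_nV^{-2}$ members of $W_i$ violate the second requirement at these points. Now

$$2C_nV^{-2}=2C_nA_1^{-2}J^{n+1-m},\qquad \#W_i\ge4^{1-m}(4m+3)^{-n}J^{n+1-m}.$$

So, for $A_1$ large, discarding these members leaves at least half of $W_i$.

The query is a linear functional on $\Omega_i$. Apply Lemma 2.3 with $d=2r$. For each remaining $w$, it gives a member of $\Omega_i$ within $2(i+1)r/J$ of $g_w$ whose answer lies in a common set of at most $2J$ numbers. Give the most frequent of these answers, and let $W_{i+1}$ consist of the corresponding $w$. All the requirements are preserved.

*The next stage.* Choose $w\in W_m$ and $f_{k+1}\in\Omega_m$ with $\|f_{k+1}-g_w\|_\infty\le2mr/J$. Put

$$x_{k+1}=w,\qquad t_{k+1}=t_k+(2m+1)r/J,$$

$$P_{k+1}=\{p\in P_k:\langle p,q-w\rangle\le\sigma_{P_k}(q-w)-\eta\ \text{ for all $q$ queried in this stage}\}.$$

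We have removed at most $2m$ caps of volume less than $V$, so (3.6) persists. So does (3.4), because $g_w(w)=t_k$.

At a point $q$ from an earlier stage, the new left side of (3.5) is at most

$$t_k+\sigma_{P_k}(q-x_k)+r+(2m+3)r/J\le f_k(q)=f_{k+1}(q).$$

At a point $q$ from this stage, it is at most

$$t_k+\sigma_{P_k}(q-w)-2mr/J\le g_w(q)-2mr/J\le f_{k+1}(q).$$

Thus (3.5) also persists.

*Conclusion.* Run $k=\lfloor(\ell-1)/\log J\rfloor$ stages, so that $r_k>\varepsilon$. The points $x^\pm=x_k\pm r_ke_1$ lie in $B$, since $\sum_jr_j\le1$. Define

$$f^\pm(x)=\max\{f_k(x),\ t_k+\alpha|x-x^\pm|\}.$$

By (3.4), $f^\pm(x^\pm)=t_k$. Hence $f^\pm$ restricts to a member of $\mathcal M$ with unique minimizer $x^\pm$. By (3.5) and $\alpha B\subset P_k$, both functions are consistent with all $mk$ answers.

No point is within $\varepsilon$ of both minimizers. Since $\log J=(1/b+o(1))\log\ell$, it follows that

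$$N_{\rm det}(\varepsilon)>mk=(mb-o(1))\lambda(\varepsilon).$$

Finally, $mb\ge n(n+2)/8$. □

*Proof of the lower bound in (3.2).* By Fubini's theorem, it suffices to construct a random function on which every deterministic method with too few queries succeeds with probability $o(1)$, uniformly over methods.

Fix $\alpha<\alpha'<1$, a polytope $P$ with $\alpha'B\subset P\subset B$, and $b\in(0,1)$. Put

$$M=\lfloor(1-b)\lambda(\varepsilon)\rfloor,\quad\tau=\frac{1-\alpha/\alpha'}M,\quad\zeta=\frac1{\log M},\quad\rho=\frac{\zeta\tau\alpha'}4.$$

For small $\varepsilon$, we have $\rho\le1/2$ and $\rho^M\ge\varepsilon$. Let $\xi_1,\dots,\xi_M$ be independent and uniform in $B$, and let $x_k=\sum_{j\le k}\rho^j\xi_j\in B$. Define

$$g_k(x)=(1-k\tau)\sigma_P(x-x_k)-2\rho^{k+1}\quad(k<M),\qquad g_M(x)=\frac{\alpha}{\alpha'}\sigma_P(x-x_M).$$

Let $f_k=\max\{-1,g_1,\dots,g_k\}$ and $f=f_M$.

For $j>k$ we have $|x_j-x_k|\le2\rho^{k+1}$. Hence $f(x_M)=0$ and $f(x)\ge\alpha|x-x_M|$, so $f$ restricts to a member of $\mathcal M$. Also, for $j>k$,

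$$g_j(x)\le g_k(x)+4\rho^{k+1}-\tau\alpha'|x-x_k|.$$

Therefore $f=f_k$ outside $B_k=B(x_k,\zeta\rho^k)$.

Treat the output as one more query, and group the queries into batches of $n$. For $k=1,\dots,M-1$, simulate the next batch with answers from $f_k$. If none of its points lies in $B_k$, accept it; its answers are then the true ones. Otherwise discard the simulation and retry that batch at level $k+1$.

Condition on $\xi_1,\dots,\xi_{k-1}$, which determine the history accepted before level $k$. Label each simulated query by its type and by an active piece of $f_k$ at each of its points. Such a piece is either $f_{k-1}$ or an affine piece of $g_k$, indexed by a vertex of $P$. The number of labels is bounded. Given its label, an answer is the sum of a number determined by the query and a fixed linear form in $\xi_k$.

Fix a list of $i\le n-1$ labels. On the event that the batch begins with these labels, its next query coincides with a function of $i$ fixed linear forms in $\xi_k$. This function is constant along lines in some fixed direction. On each such line, either of its query points lies in $B_k$ only for $\xi_k$ in an interval of length at most $2\zeta$. Fubini's theorem and a sum over the lists show that level $k$ is discarded with probability at most $C\zeta$.

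By Markov's inequality, at least $(1-b)M$ batches are accepted with probability $1-o(1)$. On this event, if the method makes at most $n(1-b)M-1$ queries, its output lies outside some $B_k$ with $k<M$. The distance from the output to $x_M$ then exceeds

$$\zeta\rho^k-2\rho^{k+1}\ge2\rho^{k+1}>\varepsilon.$$

Thus $N_{\rm ran}(\varepsilon)\ge(n(1-b)^2-o(1))\lambda(\varepsilon)$, and $b$ was arbitrary. □

## 4. Superlinear Methods for Equilibrium Problems

Under (ii) and (iv), every point at which one section $F(x_0,\cdot)$ has slope less than $\alpha$ is a solution. This reduction to a single function goes back to Oettli and Théra [14]. We therefore show how to approach a point of small slope of a Lipschitz convex function.

Put $\kappa_n=(n+1)^2/2$ in the deterministic case and $\kappa_n=2(n+1)$ in the randomized case. Write $\log_+=\max\{\log,0\}$.

**Proposition 4.1.** *For $n\ge0$ and $\theta\in(0,1)$, there are $\beta\in(0,\theta]$ and a deterministic, respectively randomized, method with the following property. It is given $c_0\in\mathbb R^n$, numbers $R,\varepsilon>0$, and $\ell\ge\log(R/\varepsilon)$, with $\ell$ sufficiently large in terms of $n$ and $\theta$. It can evaluate a convex $1$-Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$ satisfying*

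$$\varphi(c_0)\le\min_{B(c_0,R)}\varphi+\beta R. \tag{4.1}$$

*It always returns a point within $\varepsilon$ of some $z\in B(c_0,\theta R)$ with $\partial\varphi(z)\cap\theta B\ne\emptyset$. The number of evaluations is at most*

$$(\kappa_n+o(1))\frac{\log_+(R/\varepsilon)}{\log\ell}+X,\qquad X\ge0,\quad\mathbb EX\le\frac{C\ell}{(\log\ell)^2}. \tag{4.2}$$

*Here $C$ and the function $o(1)$ of $\ell\to\infty$ depend only on $n$ and $\theta$. In the deterministic case $X$ is not random.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $\beta'$ be the constant for dimension $n-1$ and tolerance $\theta'=\theta/3$. Put

$$a=\beta'/8,\qquad\beta=a\theta/4,\qquad r_0=\theta R/4.$$

Let $U$ and $\gamma$ be as in Lemma 2.5 for this $a$.

*Step 1: a test.* Fix a finite subset of $B$ containing $0$, an $a$-net of $B$ and an $a$-net in the unit sphere. To test a pair $(c,r)$, evaluate $\varphi(c+ru)$ for all $u$ in this set. Call the pair

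- *rejected* if some value is less than $\varphi(c)-ar$;
- *flat* if it is not rejected and $\varphi(c+ru)<\varphi(c)+2ar$ for some tested unit vector $u$;
- *sharp* otherwise.

A pair with $\varphi(c)\le\min_{B(c,r)}\varphi+ar$ is not rejected. By (4.1), this applies to $(c_0,r_0)$.

For a sharp pair, $\varphi(c+v)\ge\varphi(c)+a|v|$ when $|v|=r$, and hence, by convexity, when $|v|\ge r$. So $\varphi$ has global minimizers, all in $B(c,r)$. Fix one of them, $x^*$, depending only on $\varphi$. Then every sharp pair satisfies

$$|c-x^*|\le r,\qquad\varphi(x^*+v)-\varphi(x^*)\ge a|v|/2\quad\text{for }|v|\ge2r. \tag{4.3}$$

*Step 2: a flat pair lowers the dimension.* Let $(c,r)$ be flat in the direction $u$. Put $\bar c=c+ru/2$ and $H=\bar c+u^\perp$. We have $\varphi\ge\varphi(c)-2ar$ on $B(c,r)$ and $\varphi\le\varphi(c)+2ar$ on $[c,c+ru]$. Thus $\varphi|_H$ satisfies (4.1) with centre $\bar c$, radius $r/2$ and constant $8a=\beta'$.

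The method in dimension $n-1$ returns a point within $\varepsilon$ of some $z\in H$ such that $|z-\bar c|\le\theta'r/2$ and $\varphi|_H$ has a subgradient $p'\in u^\perp$ at $z$ with $|p'|\le\theta'$. Subgradients of the restriction of a finite convex function are projections of its subgradients [18, Theorem 23.9]. So $p'+su\in\partial\varphi(z)$ for some $s$. The subgradient inequality at $\bar c\pm ru/2$ gives

$$|s|r/2\le4ar+\theta'^2r/2.$$

Hence $|s|\le2\theta'$ and $|p'+su|\le\theta$. Also $z\in B(c,r)$.

*Step 3: the outer method.* Put $\Lambda=\log\ell$ and $m=\lceil\Lambda\rceil$. Let $\delta$ be a power of $1/2$ within a factor $2$ of

$$(\Lambda^4/\ell)^{2/(n+1)}\quad\text{(deterministic case)},\qquad\Lambda^4/\sqrt\ell\quad\text{(randomized case)}.$$

In both cases,

$$\frac{n+1}{\log(1/\delta)}=\frac{\kappa_n+o(1)}\Lambda. \tag{4.4}$$

The method starts by testing $(c_0,r_0)$. At the first flat pair it finishes by Step 2. At a sharp pair with $r\le\varepsilon$ it returns $c$, and we take $z=x^*$.

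A *slow step* from a sharp pair $(c,r)$ selects the best point $c'$ of an $(ar/2)$-net of $B(c,r)$ and tests $(c',r/2)$. It costs at most $C$ evaluations, and the new pair is not rejected.

The method proceeds in *blocks*. From a sharp pair $(c,r)$, a block computes a guess $c'\in B(c,2r)$ with at most $(n+1)m+C$ evaluations, as described in Steps 4–6, and tests $(c',\delta^mr)$. The block *fails* if it produces no guess or if this pair is rejected. In that case the method returns to $(c,r)$ and takes slow steps until it finishes or reaches radius $\delta^mr$. A failure costs at most $C\Lambda^2$ additional evaluations.

The accepted radii decrease by a factor of at least $2$, and a centre of radius $r$ moves by at most $2r$. Hence the method stops, and $|z-c_0|\le4r_0=\theta R$. We shall prove that

$$\mathbb E(\text{number of failed blocks})\le C\ell/\Lambda^4. \tag{4.5}$$

This implies (4.2). Indeed, if $\bar r$ is the last radius tested in dimension $n$, the number of blocks is at most

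$$1+\frac{\log_+(r_0/\max\{\bar r,\varepsilon\})}{m\log(1/\delta)}\le\frac{C\ell}{\Lambda^2}.$$

By (4.4) and (4.5), they cost at most $(\kappa_n+o(1))\Lambda^{-1}\log_+(r_0/\max\{\bar r,\varepsilon\})$, apart from a term of expectation at most $C\ell/\Lambda^2$. Conditionally on the past, the recursive call costs at most $(\kappa_{n-1}+o(1))\Lambda^{-1}\log_+(\bar r/\varepsilon)$, apart from another such term. The two logarithms add up to at most $\log_+(R/\varepsilon)$.

*Step 4: the guess.* For $t>0$ put

$$h_t(v)=\frac{\varphi(x^*+tv)-\varphi(x^*)}t.$$

These functions are convex, nonnegative and $1$-Lipschitz, vanish at $0$, and are nondecreasing in $t$.

Let $\omega\in(0,1]$. A *frame* consists of points $u_0,\dots,u_n\in2B$ and known continuous functions $\psi_0,\dots,\psi_n$ on $\omega B$ such that

$$\max_i|\psi_i(w)-\psi_i(w')-\tau|\ge\gamma|w-w'|\qquad(w,w'\in\omega B,\ \tau\in\mathbb R). \tag{4.6}$$

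A block from $(c,r)$ chooses one frame, sets $y_0=c$, and performs $m$ rounds. In round $j=0,\dots,m-1$ it puts $t=\delta^jr/\omega$ and evaluates $\varphi(y_j+tu_i)$ for $i=0,\dots,n$. It finds $(w,\tau)\in\omega B\times\mathbb R$ minimizing

$$\max_i\big|\varphi(y_j+tu_i)/t-\tau-\psi_i(w)\big|,$$

and sets $y_{j+1}=y_j-tw$. The guess is $y_m\in B(c,2r)$.

Suppose that $|y_j-x^*|\le\delta^jr$, as is true for $j=0$. Then $w^*=(y_j-x^*)/t$ lies in $\omega B$. Call the round *accurate* if

$$|h_t(u_i+w^*)-\psi_i(w^*)|\le a\gamma\omega\delta/2\quad\text{for all }i. \tag{4.7}$$

In that case the pair $(w^*,\varphi(x^*)/t)$ has residual at most $a\gamma\omega\delta/2$, and so does the minimizing pair. By (4.6), $|w-w^*|\le a\omega\delta$, that is,

$$|y_{j+1}-x^*|\le a\delta^{j+1}r.$$

If all rounds are accurate, then $\varphi(y_m)\le\min\varphi+a\delta^mr$, and the block does not fail.

*Step 5: random frames.* Put

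$$\omega=\Lambda/\sqrt\ell,\qquad\eta=\Lambda^2\omega^2=\Lambda^4/\ell,\qquad T=r/\omega^2.$$

The function $G(v)=[\varphi(c+Tv)-\varphi(c)]/T$ can be evaluated. By (4.3), $|G-h_T|\le2\omega^2\le\eta$, and Lemma 2.5 applies to $h=h_T$.

For each $\nu\in U$, draw a fresh uniform point $u_\nu\in B(\nu,a/16)$ and compute

$$p_\nu=\sum_{k=1}^n\frac{G(u_\nu+\omega e_k)-G(u_\nu)}\omega\,e_k,\qquad\psi_\nu(w)=G(u_\nu)+\langle p_\nu,w\rangle.$$

This takes at most $C$ evaluations. Use any $n+1$ of the pairs $(u_\nu,\psi_\nu)$ that form a frame. If there are none, the block fails.

We claim that the block does not fail if, for every $\nu\in U$,

$$\Delta(u_\nu)\le\eta\quad\text{and}\quad h_T(u_\nu)-h_{\delta^mr}(u_\nu)\le\eta. \tag{4.8}$$

Take $q_\nu\in\partial h_T(u_\nu)$ and put $A_\nu(w)=h_T(u_\nu)+\langle q_\nu,w\rangle$. By Lemma 2.5(a),

$$|p_\nu-q_\nu|\le3\sqrt n\,\eta/\omega\le\gamma$$

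for large $\ell$. So a frame exists, by Lemma 2.5(c). Moreover, $|\psi_\nu-A_\nu|\le(1+3\sqrt n)\eta$ on $\omega B$.

Every $t$ used in the block lies in $[\delta^mr,T]$. For $|w|\le\omega$, monotonicity in $t$ and Lemma 2.5(a) give $h_t(u_\nu+w)\le A_\nu(w)+\eta$. Convexity and (4.8) then give

$$h_t(u_\nu+w)\ge2h_t(u_\nu)-h_t(u_\nu-w)\ge A_\nu(w)-3\eta.$$

The left side of (4.7) is therefore at most $7n\eta$. Since $\eta/(\omega\delta)\le2/\Lambda$, every round is accurate for large $\ell$. This proves the claim.

Let $I(t)=\int_{2B}h_t$, a nondecreasing function with values in $[0,C]$. For large $\ell$ we have $T\le\delta^{-m}r$. By Lemma 2.5(b) and Markov's inequality, the conditional probability that (4.8) fails for some $\nu$ is at most

$$\frac C{\Lambda^2}+\frac C\eta\big[I(\delta^{-m}r)-I(\delta^mr)\big].$$

Blocks start only at the nonrandom radii $r_0\delta^{mk}>\varepsilon$, of which there are at most $C\ell/\Lambda^2$. The sum of the brackets over these radii telescopes and is at most $C$. This proves (4.5) in the randomized case.

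*Step 6: deterministic frames.* Now let $\omega$ be a small constant, depending only on $n$ and $a$. The method keeps a compact convex set $P$, initially $B$. At the start of each block, with sharp pair $(c,r)$, it intersects $P$ with the half-spaces

$$\{p:\langle p,q-c\rangle\le\varphi(q)-\varphi(c)+8r/\omega\} \tag{4.9}$$

for all points $q$ queried so far.

If $|y-x^*|\le3r/\omega$, then $|y-c|\le4r/\omega$, and the subgradient inequality shows that $\partial\varphi(y)$ lies in each half-space (4.9). The same holds for the earlier half-spaces, whose radii were larger. Thus $\partial\varphi(y)\subset P$, and

$$\varphi(x^*+v)-\varphi(x^*)\le\sigma_P(v)\quad\text{for }|v|\le3r/\omega. \tag{4.10}$$

Taking $|v|=2r$ and using (4.3), we get $\sigma_P\ge a|\cdot|/2$. So Lemma 2.5 applies to $h=\sigma_P$.

By part (b), there are points $u_\nu\in B(\nu,a/16)$ with $\Delta(u_\nu)\le C\omega^2$. Take $q_\nu\in\partial\sigma_P(u_\nu)$. By part (a), the convex function $w\mapsto\sigma_P(u_\nu+w)-\langle q_\nu,w\rangle$ oscillates by at most $C\omega^2$ on $2\omega B$. It is therefore $C\omega$-Lipschitz on $\omega B$. Fix $\omega$ so that $C\omega\le\gamma$. By part (c), some $n+1$ of these points, with $\psi_i(w)=\sigma_P(u_i+w)$, form a frame. Finding it requires no evaluation of $\varphi$.

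Suppose that the block fails, and consider its first inaccurate round. By (4.7) and (4.10), some $v=u_i+w^*$, with $|v|\le3$, satisfies

$$\sigma_P(v)-h_t(v)>a\gamma\omega\delta/2.$$

The point $q=x^*+tv$ has been queried. Unless this block is one of the last two, let $P''$ be the set used two blocks later, at radius $r''=\delta^{2m}r$. The corresponding constraint (4.9) gives

$$\sigma_{P''}(v)\le h_t(v)+\frac{9r''}{\omega t}\le h_t(v)+9\delta^m.$$

For large $\ell$, the support function has therefore dropped by at least $a\gamma\omega\delta/12$ in the direction $v/|v|$.

Let $p\in P$ attain $\sigma_P(v)$. The ball $p+B$ has a cap of that height outside $P''+B$. Hence

$$\operatorname{vol}(P+B)-\operatorname{vol}(P''+B)\ge C^{-1}\delta^{(n+1)/2}.$$

The sets $P$ decrease, so the left sides add up to at most $2\operatorname{vol}(2B)$. There are thus at most $C\delta^{-(n+1)/2}\le C\ell/\Lambda^4$ failed blocks. This proves (4.5) in the deterministic case. □

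*Proof of the upper bounds in Theorem 3.1.* Translate so that $\varrho B\subset K\subset DB$ for some $\varrho,D>0$. For $F\in\mathcal E$, put $f=F(0,\cdot)$. For the class $\mathcal M$, subtract $f(0)$ from $f$, at the cost of one query, and take $F(x,y)=f(y)-f(x)$. In both cases $f(0)=0$.

Extend $f$ to $\mathbb R^n$ by

$$s(x)=\min\{s\ge1:x\in sK\},\qquad\varphi(x)=s(x)f\big(x/s(x)\big)+2LD\,(s(x)-1).$$

The function $sf(x/s)+2LD(s-1)$ is jointly convex on the convex set $\{(x,s):s\ge1,\ x\in sK\}$. It is nondecreasing in $s$, because

$$s'f(x/s')-sf(x/s)\ge-2LD(s'-s)\quad\text{for }s'>s.$$

So $\varphi$, its minimum over $s$, is convex. Moreover, $-LD\le\varphi(x)\le L'|x|$, where $L'=L+2LD/\varrho$. By convexity, $\varphi$ is $L'$-Lipschitz. Each value of $\varphi$ costs one query in $K$.

Apply Proposition 4.1 to $\varphi/L'$ with

$$\theta=\alpha/(2L'),\qquad c_0=0,\qquad R=D/\beta,\qquad\ell=\log(R/\varepsilon).$$

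We obtain a point within $\varepsilon$ of some $z$ satisfying

$$\varphi(y)\ge\varphi(z)-\tfrac\alpha2|y-z|\quad\text{for all }y\in\mathbb R^n. \tag{4.11}$$

If $z\notin K$, then $y=z/s(z)$ satisfies

$$\varphi(z)-\varphi(y)=(s(z)-1)(f(y)+2LD)\ge L|z-y|>0,$$

contrary to (4.11). Thus $z\in K$. By (ii) and (4.11),

$$F(z,y)\ge f(y)-f(z)\ge-\tfrac\alpha2|y-z|\quad\text{for all }y\in K.$$

Condition (iv) now forces $z\in S$. Projecting the returned point onto $K$ does not increase its distance from $z$.

By (4.2), the number of queries is at most $(\kappa_n+o(1))\lambda(\varepsilon)+X$, with $\mathbb EX=o(\lambda(\varepsilon))$. This gives the upper bound in (3.1). Markov's inequality, with the method stopped when its budget is exhausted, gives the upper bound in (3.2). □

**Remark 4.2.** The triangle inequality cannot be replaced by monotonicity. Normalize as in Section 3 and take a polytope $P$ with $\alpha B\subset P\subset B$ and $k$ vertices. For $x^*\in B$, put $A(x^*)=0$. For $x\neq x^*$, let $A(x)$ be the first vertex maximizing $\langle\cdot,x-x^*\rangle$.

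The operator $A$ is monotone, and $F(x,y)=\langle A(x),y-x\rangle$ satisfies (i), (iii) and (iv), with $S=\{x^*\}$. Each query has at most $k+1$ possible answers. For uniformly random $x^*$, a method with $N$ queries therefore succeeds with probability at most $(k+1)^N\varepsilon^n$. These variational inequalities need at least a constant multiple of $\log(1/\varepsilon)$ queries, even with randomization.

**Remark 4.3.** For large $n$, the two sides of (3.1) differ by a factor of about $4$, and those of (3.2) by a factor of about $2$. We have not determined the exact constants.
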